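# Tracking the fluid solution of a multiclass queueing network by maximum pressure: A short proof of asymptotic optimality, and an exceptional case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weiss proposed to control a multiclass queueing network over a finite horizon by tracking a piecewise constant optimal fluid allocation with a maximum pressure policy, and stated that this is asymptotically optimal. We give a short, self-contained proof, based on the strong law of large numbers and one differential inequality. It applies to Weiss's policy provided the fluid solution has no *exceptional* buffer, meaning one that starts an interval empty and is served while it fills. The original proof uses this proviso without stating it. We show by a five buffer example that the theorem is false without it. After a small amendment of the policy, which is needed only when exceptional buffers are present, the same proof covers every piecewise constant optimal fluid solution.

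**Keywords:** Multiclass queueing networks, finite horizon control, maximum pressure, infinite virtual buffers, asymptotic optimality.

## 1 Introduction

Scheduling many items through a network of shared machines is rarely a problem that can be solved exactly. If the horizon is finite and the initial inventory matters, steady state methods are of little help either. One can instead replace the items by fluid, optimize the fluid, and steer the real network along the result. Maglaras [8] and Bäuerle [1] constructed asymptotically optimal policies in this way.

Weiss [13] does the steering by maximum pressure. His fluid problem is a separated continuous linear program, whose solution [14] has constant rates on each of finitely many intervals. On each interval he treats the deviations from the fluid solution as queues, some of them infinite virtual buffers, and applies the policy of Dai and Lin [3] to them. His main result, Theorem 5.1, has two parts: no policy beats the fluid optimum in the limit, and the tracking policy attains it. The method was published by Nazarathy and Weiss [9] and is presented in [15, Chapter 14]. Our remarks on the statement and proof refer to [13]; we have not compared the full texts of the later versions.

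The proof in [13] passes to fluid limits and calls on the stability theory of [3], carried over to infinite virtual buffers. This involves a static planning problem, a condition on extreme allocations, the fluid model of maximum pressure, and a separate theorem on non-preemptive service that needs a higher moment assumption.

Our proof of the tracking result uses none of these. We look at the difference between the time a buffer should have received and the time it did receive. This lag is Lipschitz before any limit is taken, and up to a small error the pressure is the gradient of a positive definite quadratic form in the lag. The form can then hardly increase, because a maximum is at least as large as an average.

One correction to the statement is unavoidable. The proof in [13] asserts, by continuity, that the virtual buffers stay non-empty for a while after each breakpoint. This presumes that they are non-empty at the breakpoint. Call a buffer *exceptional* in an interval if, in the fluid solution, it starts the interval empty, is served at a positive rate, and fills. We prove the following.

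- The lower bound holds without restriction.
- Weiss's policy is asymptotically optimal when there is no exceptional buffer. This includes every case to which the argument of [13] applies.
- With exceptional buffers his policy can fail, even when the fluid optimum is unique. Thus the unrestricted statement in [13] is false.
- If the surplus inflow of each exceptional buffer is held back until the interval ends, the policy is asymptotically optimal for every piecewise constant optimal fluid solution.

Several ingredients come from earlier work. The quadratic function is that of Tassiulas and Ephremides [12] and Dai and Lin [3]. The latter also use the facts that empty buffers can be ignored in maximizing pressure and that single services are short on the fluid scale. The proof of the lower bound, the induction over intervals, and the idea of stopping before a virtual buffer runs out are from [13]. Sharper pathwise estimates for discrete time Max-Weight networks, obtained by other means, are due to Sharifnassab, Tsitsiklis and Golestani [11].

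Our example rests on the blocking effect of Lu and Kumar [7] and Rybko and Stolyar [10], known as a virtual station [4], in the cyclic form studied in [5, 6]. Bramson, D'Auria and Walton [2] used a related construction to make MaxWeight unstable.

Section 2 presents the example. Section 3 defines the network, the fluid problem and the policy. Section 4 contains the theorem and its entire proof, and does not depend on the example. Section 5 proves that the original policy fails in the example.

## 2 Example

Three machines serve five buffers, with constant processing times:

| Buffer | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Machine | 0 | 1 | 1 | 2 | 2 |
| Processing time | 99 | 2 | 1 | 2 | 1 |
| Next buffer | 3, 1, 3, 1, … | 2 | 3 | 4 | 1 |

Every 99th item completed at buffer 1 leaves the system instead of moving on, and the same holds at buffer 3. Put $r=98/99$. If buffer $k$ receives the fraction $u_k$ of its machine, the fluid levels obey

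$$
\begin{aligned}
\dot q_0&=-\tfrac{1}{99}u_0, &\quad \dot q_1&=\tfrac1{198}u_0+u_4-\tfrac12u_1, &\quad \dot q_2&=\tfrac r2u_1-u_2,\\
&& \dot q_3&=\tfrac1{198}u_0+u_2-\tfrac12u_3, & \dot q_4&=\tfrac r2u_3-u_4 .
\end{aligned}
$$

We start from $q(0)=(1,0,0,0,0)'$ and minimize $\int_0^1c'q(t)\,dt$, where

$$c'q=h'q+q_2+q_4,\qquad h=(395,296,297,296,297)'.$$

Here $h'q$ is the total remaining work, and substitution gives $h'\dot q=-\sum_ku_k$. Therefore

$$c'q(t)=395-\int_0^t\sum_ku_k(s)\,ds+q_2(t)+q_4(t)\ \ge\ 395-3t. \tag{2.1}$$

Equality holds for all $t$ exactly when no machine idles and $q_2=q_4=0$. These conditions determine

$$u_0=1,\qquad u_1=u_3=\tfrac{99}{148},\qquad u_2=u_4=\tfrac{49}{148}. \tag{2.2}$$

This control is feasible, since it gives $q_0(t)=1-t/99$ and $q_1(t)=q_3(t)=(\frac1{198}-\frac1{296})t$. It is therefore the unique optimum.

Buffers 1 and 3 start empty and are served while they fill. The policy of [13] measures only how far behind schedule they are, although they may be behind because they have nothing to process. We will see that this gives them permanent priority, and that machines 1 and 2 then starve each other.

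## 3 Fluid control of a multiclass queueing network

### 3.1 The finite horizon problem

The finite set of buffers $\mathcal K$ is partitioned into the constituencies $C_i$ of the machines. Processing times are positive. Let $S_k(s)$ be the number of items of buffer $k$ completed in $s$ units of processing, and let $\Phi_{jk}(n)$ count how many of the first $n$ of them move to buffer $j$. Our only probabilistic assumption is that almost surely

$$S_k(s)/s\to\mu_k\in(0,\infty),\qquad \Phi_{jk}(n)/n\to P_{kj}, \tag{3.1}$$

where $P$ has spectral radius less than 1. Write $R=(I-P')\operatorname{diag}(\mu)$.

System $N$ starts with $Nq(0)$ items and works $N$ times faster. If $T_k^N(t)$ is the time devoted to buffer $k$ up to $t$, the buffer levels, including items in service, are

$$Q_k^N(t)=Nq_k(0)-S_k(NT_k^N(t))+\sum_j\Phi_{kj}\big(S_j(NT_j^N(t))\big)\ \ge 0. \tag{3.2}$$

Under any policy,

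$$T^N(0)=0,\qquad T^N\text{ is non-decreasing},\qquad \sum_{k\in C_i}\big(T_k^N(t)-T_k^N(s)\big)\le t-s\quad(s<t). \tag{3.3}$$

The cost over the horizon $[0,T]$ is

$$V^N=N\gamma'T^N(T)+\int_0^Tc'Q^N(t)\,dt .$$

### 3.2 The fluid problem and its solution

The fluid problem is

$$
\begin{aligned}
V^*=\min\ &\int_0^T\big(\gamma'u(t)+c'q(t)\big)\,dt\\
\text{s.t. }\ &q(t)=q(0)-R\int_0^tu(s)\,ds\ge0,\qquad u(t)\ge0,\qquad \sum_{k\in C_i}u_k(t)\le1 .
\end{aligned}\tag{3.4}
$$

As in [13], we are given an optimal solution $(q,u)$ in which $u$ is constant between breakpoints $0=t_0<\dots<t_M=T$.

Fix an interval $[t_{m-1},t_m)$, and omit $m$ from the other notation. The fluid inflow to buffer $k$ is $\lambda_k=\sum_jP_{jk}\mu_ju_j$, so that $\dot q_k=\lambda_k-\mu_ku_k$. We distinguish three kinds of buffers, and attach a number $\theta_k\in[0,1]$ to each.

- Buffer $k$ is *empty* if $q_k=0$ throughout the interval. Put $\theta_k=1$.
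- It is *exceptional* if $q_k(t_{m-1})=0$ and $0<\mu_ku_k<\lambda_k$. Put $\theta_k=\mu_ku_k/\lambda_k$.
- Otherwise it is *virtual*. Put $\theta_k=0$.

Let $\mathcal K_\infty$ be the set of virtual buffers and $\mathcal K_0$ the set of all others. Since $q_k$ is affine and non-negative on the interval,

$$k\in\mathcal K_0\ \Longrightarrow\ q_k(t_{m-1})=0\ \text{ and }\ \mu_ku_k=\theta_k\lambda_k, \tag{3.5}$$

$$k\in\mathcal K_\infty,\ u_k>0\ \Longrightarrow\ q_k>0\ \text{ on }[t_{m-1},t_m). \tag{3.6}$$

### 3.3 Tracking by maximum pressure

Let $E_k(t)$ and $D_k(t)$ count the items that enter and leave buffer $k$ of system $N$ during $(t_{m-1},t]$. The *residual* is

$$
\tilde Q_k(t)=\begin{cases}Q_k^N(t_{m-1})+\lceil\theta_kE_k(t)\rceil-D_k(t),&k\in\mathcal K_0,\\[2pt] N\mu_ku_k\,(t-t_{m-1})-D_k(t),&k\in\mathcal K_\infty .\end{cases}\tag{3.7}
$$

For an empty buffer this is just $Q_k^N(t)$. An exceptional buffer releases the fraction $\theta_k$ of its arrivals for service and holds back the rest until $t_m$. A similar splitting in fluid proportions is used for routing in [13, Section 6].

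A buffer in $\mathcal K_\infty$ is *available* when $Q_k^N>0$, and a buffer in $\mathcal K_0$ when $\tilde Q_k>0$. Services start only at available buffers, so $0\le\tilde Q_k\le Q_k^N$ on $\mathcal K_0$.

Put $\tilde R=(I-\operatorname{diag}(\theta)P')\operatorname{diag}(\mu)$. This matrix is invertible, because the Neumann series of $\operatorname{diag}(\theta)P'$ is dominated by that of $P'$. The vector of *pressures* is $p=\tilde R'\tilde Q$, that is,

$$p_k=\mu_k\Big(\tilde Q_k-\sum_{j\in\mathcal K_0}P_{kj}\theta_j\tilde Q_j\Big). \tag{3.8}$$

**Definition 3.1 (Tracking policy)** *Each machine serves one item at a time, without preemption. It starts a service only at an available buffer whose pressure is non-negative and is largest among its available buffers. It is idle only when none of its available buffers has positive pressure.*

Ties may be broken in any way, including the tie between idling and serving at pressure zero.

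We call this the *amended policy*. The *original policy* [13, Definition 4.1] is obtained by classifying the exceptional buffers as virtual. When there are no exceptional buffers, the two policies are identical.

## 4 Asymptotic optimality of the tracking policy

**Theorem 4.1** *Assume (3.1), and let $(q,u)$ be a piecewise constant optimal solution of (3.4), as in Section 3.2. The following hold almost surely.*

*(i) Under any policy, $\liminf_{N\to\infty}V^N/N\ge V^*$.*

*(ii) Under the original policy if no interval has an exceptional buffer, and under the amended policy in all cases,*

$$\sup_{0\le t\le T}\big|Q^N(t)/N-q(t)\big|\to0,\qquad V^N/N\to V^* .$$

**Proof.** Fix a sample path satisfying (3.1). Throughout, $|\cdot|$ is the Euclidean norm, and $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in the time variables.

If $f$ is locally bounded and $f(s)/s\to a$, then for each $\epsilon>0$ there is a $C$ with $|f(s)-as|\le\epsilon s+C$ for all $s\ge0$. Hence $f(Nv)/N=av+o(1)$ for $0\le v\le T$. Applied to $S_k$ and $\Phi_{jk}\circ S_k$, this gives

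$$\frac{S_k(NT_k^N(t))}{N}=\mu_kT_k^N(t)+o(1),\qquad \frac{\Phi_{jk}(S_k(NT_k^N(t)))}{N}=P_{kj}\mu_kT_k^N(t)+o(1). \tag{4.1}$$

So under any policy

$$Q^N(t)/N=q(0)-RT^N(t)+o(1). \tag{4.2}$$

(i) Take a subsequence along which $V^N/N$ tends to its lower limit. By (3.3) and the Arzelà–Ascoli theorem, we may assume that $T^N\to y$ uniformly along it. The limit satisfies (3.3), and $q(0)-Ry\ge0$ by (4.2). Thus $\dot y$ is feasible for (3.4). By (4.2) its cost is the lower limit in question, which is therefore at least $V^*$.

(ii) We need only treat the amended policy. Define the lag

$$x(t)=\int_0^tu(s)\,ds-T^N(t).$$

Its components are Lipschitz with constant 1, and (4.2) reads

$$Q^N/N=q+Rx+o(1). \tag{4.3}$$

Both assertions therefore follow once $x=o(1)$ on $[0,T]$. Since $x(0)=0$, we may by induction assume $x(t_{m-1})=o(1)$ and prove that $x=o(1)$ on $[t_{m-1},t_m]$.

*The pressure is nearly a gradient.* On $[t_{m-1},t_m)$, equation (4.1) and the induction hypothesis give

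$$\frac{D_k(t)}N=\mu_ku_k(t-t_{m-1})-\mu_kx_k(t)+o(1),\qquad \frac{E_k(t)}N=\lambda_k(t-t_{m-1})-\sum_jP_{jk}\mu_jx_j(t)+o(1).$$

Substitute these in (3.7). By (3.5) the terms in $t-t_{m-1}$ cancel, and by (3.5) and (4.3) we have $Q_k^N(t_{m-1})/N=o(1)$ on $\mathcal K_0$. What remains is $\tilde Q/N=\tilde Rx+o(1)$, so

$$p/N=\tilde R'\tilde Rx+o(1). \tag{4.4}$$

*Services are short.* Suppose a service at buffer $k$ starts at $s$ and is unfinished at $t\le T$. Between these times $T_k^N$ grows by $t-s$ while $S_k(NT_k^N)$ does not change. By (4.1), $t-s\le\delta_N$ for a sequence $\delta_N\to0$ that does not depend on the service.

*The relevant buffers are available.* Fix $b\in(t_{m-1},t_m)$. By (3.6) there is a $\beta>0$ such that $q_k\ge2\beta$ on $[t_{m-1},b]$ for every virtual buffer with $u_k>0$. Let $\tau$ be the first time in $[t_{m-1},b]$ at which $|Rx|\ge\beta$, with $\tau=b$ if there is none. For large $N$, (4.3) shows that these buffers are available before $\tau$. An unavailable buffer of $\mathcal K_0$ has $\tilde Q_k=0$, hence $p_k\le0$ by (3.8). So on $[t_{m-1},\tau)$,

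$$u_k>0\ \Longrightarrow\ k\text{ is available or }p_k\le0 . \tag{4.5}$$

*The lag stays small.* Let $t\in(t_{m-1}+\delta_N,\tau)$ be a time at which no service starts or ends. For a machine $i$, let $s\in[t-\delta_N,t]$ be the start of its current service, with $s=t$ if it is idle. The number

$$\pi=\sum_{k\in C_i}p_k(s)\,\dot T_k^N(t)$$

is the pressure of the buffer chosen at $s$, or zero if the machine is idle. By Definition 3.1 and (4.5), we have $\pi\ge0$, and $p_k(s)\le\pi$ for every $k\in C_i$ with $u_k>0$. Since $\sum_{k\in C_i}u_k\le1$,

$$\sum_{k\in C_i}p_k(s)\,\dot x_k(t)=\sum_{k\in C_i}p_k(s)u_k-\pi\le0 .$$

By (4.4) and the Lipschitz property, $p(s)/N=\tilde R'\tilde Rx(t)+o(1)$. Dividing by $N$ and summing over the machines, we obtain

$$\frac{d}{dt}\,\frac12\big|\tilde Rx(t)\big|^2=\big(\tilde R'\tilde Rx(t)\big)'\dot x(t)\le o(1). \tag{4.6}$$

During the first $\delta_N$ time units of the interval, $x=o(1)$ by the Lipschitz property. Integrating (4.6) from there, and using that $\tilde R$ is invertible, we get $x=o(1)$ on $[t_{m-1},\tau]$. In particular $|Rx(\tau)|<\beta$ for large $N$, which forces $\tau=b$. The Lipschitz property now gives

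$$\limsup_{N\to\infty}\ \sup_{t_{m-1}\le t\le t_m}|x_k(t)|\le t_m-b\qquad\text{for every }k.$$

Letting $b\uparrow t_m$ completes the induction. ∎

## 5 Failure of the original policy with exceptional buffers

We return to the example, to show that the restriction on the original policy in Theorem 4.1(ii) cannot simply be deleted. The example has constant processing times, periodic routing, and a routing matrix of spectral radius less than 1. It therefore meets all the assumptions of [13, Theorem 5.1], including the higher moment assumption.

**Proposition 5.1** *In the network of Section 2, under the original policy, $Q^N(t)/N$ fails to converge to $q(t)$ for every $t\in(0,1]$, and $\liminf_{N\to\infty} V^N/N\ge V^*+\frac15$.*

**Proof.** We use the time $s=Nt\in[0,N]$, in which the processing times are those of the table, and we omit $N$. The original policy has $\mathcal K_\infty=\{0,1,3\}$ and $\mathcal K_0=\{2,4\}$. By (2.2) its pressures are

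$$p_0=\tfrac1{99}\big(\tfrac s{99}-D_0\big),\qquad p_1=\tfrac12\big(\tfrac{99}{296}s-D_1-rQ_2\big),\qquad p_2=Q_2,$$

with symmetric expressions for $p_3$ and $p_4$.

Buffer 0 never runs out, and $p_0$ is positive as soon as machine 0 has accumulated any idle time. So machine 0 works without a break, and $D_0(s)=\lfloor s/99\rfloor$. It delivers to buffer 1 at even times and to buffer 3 at odd times.

Suppose for the moment that machines 1 and 2 follow the non-idling, non-preemptive rule that gives priority to buffers 1 and 3. We will show that the original policy produces exactly this schedule. All services start and end at integer times, and $Q(s)$ denotes the state after all transfers at $s$.

*An observation.* If a service at buffer 2 starts at $s$ and $Q_3(s)=0$, then a service at buffer 1 started at $s-2$. Indeed, during $(s-1,s)$ machine 1 was not serving buffer 2, or else $Q_3(s)>0$. It was not idle, or else $Q_2(s)=0$. So it was finishing a service at buffer 1. The symmetric statement holds for machine 2.

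*Services at buffer 1 start at even times, and those at buffer 3 at odd times.* We use induction on the starting time $s$, and by symmetry consider buffer 3. If the service immediately follows another at buffer 3, then $s-2$ is odd. Otherwise the priority rule implies $Q_3(s-1)=0$, so the item arrived at time $s$. If it came from buffer 0, then $s$ is odd. If it came from buffer 2, the observation applied at $s-1$ shows that a service at buffer 1 started at $s-3$, and again $s$ is odd.

It follows that services at buffers 2 and 4 never start together. A common starting time $s$ would require $Q_1(s)=Q_3(s)=0$, and the observation would make $s-2$ both even and odd.

*Buffers 1 and 3 are rarely served together.* Let $w=\min(w_1,w_3)$, where $w_k$ is the time needed to finish step $k$ on the items now in buffer $k$. Then $w(0)=0$ and $w\ge0$. Between integer times $w$ does not increase, and it falls at rate 1 while both buffers are served.

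When a service at buffer 2 ends, buffer 1 was empty just before, and it receives nothing from buffer 4 at that instant. The symmetric statement holds for buffer 4. Hence $w$ jumps only at deliveries from buffer 0, and then by at most 2.

Buffers 1 and 3 are therefore served together for at most $2D_0(s)$ time units up to $s$. The sum $B(s)$ of the times devoted to them satisfies

$$2(D_1+D_3)\le B\le s+2D_0 . \tag{5.1}$$

*The pressures enforce the priorities.* Each item alternates between buffers 1 and 3, so $|D_1-D_3|\le D_0$. With (5.1) this gives $D_1\le s/4+D_0$. Also $Q_2\le D_0\le s/99$. Thus for $s>0$,

$$2(p_1-p_2)=\tfrac{99}{296}s-D_1-(2+r)Q_2\ \ge\ \big(\tfrac13-\tfrac14-\tfrac4{99}\big)s>0 .$$

So $p_1>p_2=Q_2$, and likewise $p_3>p_4=Q_4$. At every decision of the priority schedule, the choice made is the only one the original policy permits. By induction over time, the two schedules coincide.

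*The cost.* The time spent on buffers 2 and 4 is at most $D_1+D_3\le B/2$. By (5.1), the three machines together work at most

$$s+\tfrac32\big(s+\tfrac{2s}{99}\big)\le 2.6\,s$$

time units up to $s$. In the original time scale, $\sum_kT_k^N(t)\le2.6\,t$. Since $h'R=(1,\dots,1)$, equation (4.2) and the case of equality in (2.1) give

$$c'Q^N(t)/N\ \ge\ h'Q^N(t)/N\ \ge\ 395-2.6\,t+o(1)\ =\ c'q(t)+0.4\,t+o(1).$$

This proves the first assertion, and integration over $[0,1]$ proves the second. ∎

## References

[1] Bäuerle, N. (2000) Asymptotic optimality of tracking policies in stochastic networks. *Annals of Applied Probability* **10**, 1065–1083.

[2] Bramson, M., D'Auria, B. and Walton, N. (2021) Stability and instability of the MaxWeight policy. arXiv:1909.10825.

[3] Dai, J.G. and Lin, W. (2005) Maximum pressure policies in stochastic processing networks. *Operations Research* **53**, 197–218.

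[4] Dai, J.G. and Vande Vate, J.H. (2000) The stability of two-station multitype fluid networks. *Operations Research* **48**, 721–744.

[5] Harrison, J.M. and Nguyen, V. (1994) Some badly behaved closed queueing networks. Working Paper 3691, Sloan School of Management, MIT.

[6] Harrison, J.M. and Williams, R.J. (1996) A multiclass closed queueing network with unconventional heavy traffic behavior. *Annals of Applied Probability* **6**, 1–47.

[7] Lu, S.H. and Kumar, P.R. (1991) Distributed scheduling based on due dates and buffer priorities. *IEEE Transactions on Automatic Control* **36**, 1406–1416.

[8] Maglaras, C. (2000) Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability* **10**, 897–929.

[9] Nazarathy, Y. and Weiss, G. (2009) Near optimal control of queueing networks over a finite time horizon. *Annals of Operations Research* **170**, 233–249.

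[10] Rybko, A.N. and Stolyar, A.L. (1992) Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission* **28**, 199–220.

[11] Sharifnassab, A., Tsitsiklis, J.N. and Golestani, S.J. (2019) Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180.

[12] Tassiulas, L. and Ephremides, A. (1992) Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* **37**, 1936–1948.

[13] Weiss, G. (2005) Finite horizon control of processing networks via fluid approach: Separated continuous linear programs, infinite virtual buffers and maximum pressure policies. Preprint, University of Haifa.

[14] Weiss, G. (2008) A simplex based algorithm to solve separated continuous linear programs. *Mathematical Programming* **115**, 151–198.

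[15] Weiss, G. (2021) *Scheduling and Control of Queueing Networks*. Cambridge University Press.
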